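# Shared FIFO Queues over ON/OFF Links: The Best-Case Idle Probability Is Doubly Exponentially Small

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $N$ First-In, First-Out (FIFO) queues that share a wireless medium. Each queue carries a mix of flows over independent, memoryless ON/OFF links, and on its own it leaves the medium idle for a fraction $\epsilon$ of the time at full load. Under the queue-state policies of Zhou, Seferoglu, and Koyuncu, the smallest idle fraction of the $N$ queues together is $\epsilon^N$, whatever their mixes. We ask how small this fraction can be, over all mixes, when the scheduler also sees the flow of each head-of-line packet, but not of the packets behind it. We show that the infimum is $(1+o(1))\epsilon^{2^N-1}$ for fixed $N$ as $\epsilon\to0$, and $\exp(-\Theta(2^N))$ for fixed $\epsilon$ as $N\to\infty$. For two queues we find it exactly. If all queues must carry the same mix, the optimal exponent of $\epsilon$ is $N(N+1)/2$. One priority rule, applied to suitable mixes, gives all the upper bounds.

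## I. Introduction

A wireless scheduler benefits from having many queues to choose from. If each of $N$ backlogged queues is disconnected with probability $\epsilon$, independently of the others and of the schedule, then the medium is idle with probability $\epsilon^N$. This is the usual form of multiuser diversity.

When several flows share a FIFO queue, the queue is connected only if the link of its head-of-line (HOL) packet is ON. Zhou, Seferoglu, and Koyuncu [1] analyzed such queues under *queue-state* policies, which see only which queues are connected. Their stability region again gives $\epsilon^N$, where $1-\epsilon$ is the throughput of one queue on its own. However, serving a FIFO queue changes its HOL packet, so a scheduler that knows the HOL packets has some control over future connectivity.

*Example 1:* Queue 1 carries one flow, whose link is ON with probability $1/2$. In queue 2, a fraction $\delta/(1-\delta)$ of the packets use a poor link that is ON with probability $\delta<1/2$. The other packets use a link that is always ON. Each queue alone has throughput $1/2$, so the best queue-state policy leaves $1/4$ of the slots idle.

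Now serve a poor-link packet whenever possible, and otherwise prefer queue 1. This keeps a reliable packet in reserve for the slots in which queue 1 is blocked. The HOL packet of queue 2 follows a two-state Markov chain, and it uses the poor link with probability $1/(3-4\delta)$. The idle fraction is $(1-\delta)/(6-8\delta)$, which tends to $1/6$ as $\delta\to0$. $\Box$

This leads to the question of this paper. *If we know only the throughput of each FIFO queue on its own, how close to full use of the medium can $N$ queues come?* It is not evident that the idle fraction has any positive lower bound, since the scheduler might keep the blocking periods of different queues apart.

*Example 1 – continued:* We will show that no two queues of throughput $1/2$ do better than $1/6$. Three, four, and five such queues can approach $1/42$, $1/1806$, and $1/3263442$. The denominators are one less than the terms of Sylvester's sequence [2]. $\Box$

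Our contributions are listed below. They assume independent, memoryless links and a scheduler that cannot look behind the HOL packets.

- For every mix and every policy, the idle fraction is at least $(c\epsilon)^{2^N-1}$, where $c>0$ is an absolute constant. For fixed $N$ and $\epsilon\to0$, it is at least $(1-o(1))\epsilon^{2^N-1}$.
- On suitable mixes, a priority rule called *Worst Link First* (WLF) matches the second bound asymptotically. For each fixed $\epsilon$, it also achieves doubly exponential decay in $N$. These mixes contain rare packets on very poor links.
- For two queues, the infimum is exactly $\epsilon^3/(1-\epsilon+\epsilon^2)$.
- For identical mixes and fixed $N$, the infimum has order $\epsilon^{N(N+1)/2}$ as $\epsilon\to0$.

Section II sets up the model. Section III gives the bounds that hold for all policies, and Section IV shows how WLF meets them. Section V compares the resulting values. Sections VI and VII discuss earlier work and what remains open.

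## II. System Model

*Wireless Network Setup:* We use the model of [1]. Time is slotted, there are $N$ FIFO queues, and at most one packet is transmitted per slot. Queue $n$ carries a finite set $\mathcal K_n$ of flows. Its arrival counts are i.i.d. over slots, with mean $\lambda_n$. The *label* of a packet is its flow. It equals $k\in\mathcal K_n$ with probability $\alpha_{n,k}$, independently of everything else.

*Channel Model:* The link of flow $k$ is OFF with probability $p_{n,k}$ and ON with probability $\bar p_{n,k}=1-p_{n,k}>0$. Link states are independent across links and slots, and independent of arrivals. A queue can be served only when the link of its HOL packet is ON. We call the list $(\alpha_{n,k},p_{n,k})_k$ the *mix* of queue $n$.

*Policies:* A policy may use all link states and arrival counts up to the current slot, and the labels of all packets that have reached the HOL position. It may randomize and it may idle. It does not see the labels of the other packets.

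*Idle Probability:* We call the system stable if $E[Q_n(t)]/t\to0$ for every queue length $Q_n$. For given mixes, the *idle probability* is
$$I=1-\sup\Big\{\sum_n\lambda_n:\ \text{some policy is stable}\Big\}.$$

By [1, Theorem 1], queue $n$ on its own has throughput
$$h_n=\Big(\sum_k\alpha_{n,k}/\bar p_{n,k}\Big)^{-1}.$$
Summing the inequalities of [1, Theorem 2] shows that the largest total rate under queue-state policies is $1-\prod_n(1-h_n)$. We use the latter fact only for comparison.

Unless stated otherwise, $h_n=h=1-\epsilon$ for all $n$, where $0<\epsilon<1$. We put $a=\epsilon/h$. Let $I_N(\epsilon)$ be the infimum of $I$ over all such mixes, and let $I_N^{\rm id}(\epsilon)$ be the infimum when all $N$ mixes are equal. Define
$$z_0=1,\qquad z_n=\frac{a z_{n-1}^2}{1+a z_{n-1}}. \tag{1}$$
Then $z_1=\epsilon$ and $z_2=\epsilon^3/(1-\epsilon+\epsilon^2)$.

*Saturated Queues:* Our proofs use the saturated system, in which every queue holds infinitely many packets. A policy for the original system is also a saturated policy, with the arrival counts serving as its randomization. If it is stable, it serves $t\sum_n\lambda_n-o(t)$ packets in $t$ slots in expectation. Hence a lower bound on the long-run idle fraction of all saturated policies is a lower bound on $I$.

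Conversely, consider a saturated policy that uses only the current HOL labels and link states, and whose label chain has one closed class. Run it in the original system, inserting a dummy packet with a fresh label whenever a HOL position cannot be filled. The service epochs are then independent of the arrivals, and each epoch advances a waiting packet if there is one. By the law of large numbers, arrival rates up to the saturated service rates are stable. Hence $I$ is at most the idle fraction of this policy.

*Outages, Scales, and Weights:* Suppose queue $n$ is served in slot $s$. The *outage* of this service is the maximal run of slots $s+1,\dots,s+\Theta$ in which the link of the next packet is OFF. It may be empty. A queue is *down* during its outages and *up* at all other times. Given the history through slot $s$,
$$P[\Theta\ge\ell]=G_n(\ell):=\sum_k\alpha_{n,k}\,p_{n,k}^{\ell},\qquad \ell\ge1.$$

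Flow $k$ has *scale* $1/\bar p_{n,k}$ and *weight* $w_{n,k}=\alpha_{n,k}p_{n,k}/\bar p_{n,k}$. Let $W_n(\tau)$ be the total weight of the flows of scale at most $\tau$. For integers $T,M\ge0$,
$$\sum_{\ell=T+1}^{T+M}G_n(\ell)=\sum_k w_{n,k}\,p_{n,k}^{T}\,(1-p_{n,k}^{M}). \tag{2}$$
In particular, $E[\Theta]=\sum_kw_{n,k}=1/h_n-1=a$, and
$$G_n(1)\ge W_n(\tau)/\tau. \tag{3}$$

## III. Outer Bounds on the Stability Region

This section bounds the total stable rate under all policies. We treat two queues first, where the bound is exact, and then any number of queues.

### A. Two FIFO Queues

**Theorem 1.** *For two queues with $h_1=h_2=1-\epsilon$ and arbitrary mixes, $I\ge z_2$.*

*Proof:* Let $X_n(t)=0$ if queue $n$ is up in slot $t$, and let $X_n(t)=k$ if it is down with HOL label $k$. Call a queue *stalled* if it is up and not served. A stalled queue stays in state $0$. Otherwise, $X_n$ moves according to the kernel
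$$P_n(0,k)=\alpha_{n,k}p_{n,k},\quad P_n(0,0)=\sum_k\alpha_{n,k}\bar p_{n,k},\quad P_n(k,0)=\bar p_{n,k},\quad P_n(k,k)=p_{n,k}.$$
Given the history, the two queues move independently.

Omit the states $k$ with $w_{n,k}=0$. Then $P_n$ is irreducible and reversible, with stationary law $\pi(0)=h$ and $\pi(k)=hw_{n,k}$. Its eigenvalues are nonnegative, because
$$\langle f,P_nf\rangle_\pi=h\sum_k\frac{\alpha_{n,k}}{\bar p_{n,k}}\big(\bar p_{n,k}f(0)+p_{n,k}f(k)\big)^2\ge0 .$$
Let $\chi(x)=1_{[x\ne0]}-\epsilon$, which has mean zero under $\pi$. By the spectral theorem, the sequence
$$e_n(j):=-P_n^j\chi(0)=P_n^j(0,0)-h$$
is nonincreasing, starts at $\epsilon$, and tends to $0$.

Define the bounded function
$$V(x_1,x_2)=\sum_{j\ge0}P_1^j\chi(x_1)\,P_2^j\chi(x_2),$$
and let
$$\Delta(t)=\chi(X_1(t))\chi(X_2(t))+E[V(X(t+1))\mid\text{history through }t]-V(X(t)).$$
If neither queue is stalled, then $\Delta=0$. If both are stalled, then $\Delta=\epsilon^2$. If only queue 2 is stalled, then
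$$\Delta=-\sum_{j\ge0}P_1^{j+1}\chi(X_1)\,\big(e_2(j)-e_2(j+1)\big).$$
This is nonnegative when $X_1=0$. When $X_1\ne0$, it is at least $-1$, and the slot is idle with exactly one queue down. The case in which only queue 1 is stalled is symmetric.

Let $d(t)$ be the number of queues that are down. Then $\chi(X_1)\chi(X_2)=1_{[d(t)=2]}-\epsilon d(t)+\epsilon^2$, and a slot with $d(t)=2$ is idle. Let $J$ be the expected number of idle slots among the first $t$. Summing the bounds on $\Delta$ gives
$$J\ge\epsilon\sum_{s\le t}E[d(s)]-\epsilon^2t-O(1).$$
Each service starts an outage of mean length $a$, so $\sum_{s\le t}E[d(s)]=a(t-J)-O(1)$. Since $a-\epsilon=a\epsilon$, we get $(1+a\epsilon)J\ge a\epsilon^2t-O(1)$. This is the claimed bound. $\blacksquare$

### B. Arbitrary Number of Queues and Flows

The exponent $2^N-1$ has a simple explanation. Suppose that some queues must leave a fraction $y$ of the slots unused. To fill these slots, a new queue has to be served at a rate close to $y$, so it is down for a fraction close to $ay$ of the time. While it is down, the old queues again leave a fraction $y$ unused. The idle fraction is therefore about $ay^2$.

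The last step is valid only if the outages of the new queue are long enough. To control this, we work with finite horizons.

A set $A$ of queues has the *guarantee* $(y,T)$, with *rate* $0<y\le1$ and *latency* $T\ge0$, if the following holds. In the saturated system formed by $A$, for every policy, all initial HOL labels, and every $t\ge0$, the expected number of idle slots among the first $t$ is at least $y(t-T)$.

The empty set has the guarantee $(1,0)$. A guarantee remains valid if $y$ is lowered or $T$ is raised. If the set of all queues has a guarantee with rate $y$, then $I\ge y$.

Inside a larger system, the guarantee bounds the number of slots in which no queue of $A$ is served. It holds from any slot onward, conditionally on the past and on all labels and link states of the other queues. Indeed, after this conditioning, the decisions that concern $A$ form a policy for $A$ alone.

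The next two lemmas place no restriction on the values $h_n$.

**Lemma 1.** *Let $\emptyset\ne D\subseteq A$, let $0\le T'<L$ be integers, and let $0<b\le1$. Suppose that $A\setminus D$ has the guarantee $(y,T)$. Suppose also that, for each $n\in D$, the set $A\setminus\{n\}$ has the guarantee $(y',T')$ and $\sum_{\ell=T'+1}^{L}G_n(\ell)\ge b$. Then $A$ has a guarantee with latency $T+L$ and rate*
$$\frac{byy'}{|D|+by'}\ \ge\ \frac{byy'}{|D|+1}.$$

*Proof:* Fix $t>T+L$. Let $J$ be the expected number of idle slots among the first $t$. Let $U_n$ be the expected number of services of queue $n$ in the first $t-L$ slots. The guarantee of $A\setminus D$ gives
$$J+\sum_{n\in D}U_n\ge y(t-L-T). \tag{4}$$

Fix $n\in D$ and one of these services. The first $\min(\Theta,L)$ slots of its outage lie within the horizon $t$, and queue $n$ is not served in them. Condition on the past and on all labels and link states of queue $n$, which determines $\Theta$. By the guarantee of $A\setminus\{n\}$, these slots contain at least $y'(\min(\Theta,L)-T')^+$ idle slots in expectation. The mean of this quantity over $\Theta$ is $y'\sum_{\ell=T'+1}^LG_n(\ell)\ge by'$.

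The outages of queue $n$ are disjoint, so $J\ge by'U_n$. Substituting this in (4) proves the lemma. $\blacksquare$

**Lemma 2.** *Let $0<b\le1$, and let $D$ be a set of $d$ queues.*

*(a) If $G_n(1)\ge b$ for all $n\in D$, then $D$ has the guarantee $\big(b^{d(d+1)/2}/(d+1)!,\ d\big)$.*

*(b) Let $B$ be disjoint from $D$ and have the guarantee $(y,u)$, where $u\ge1$ is an integer. If $uG_n(2du)\ge b$ for all $n\in D$, then $B\cup D$ has the guarantee $\big(y^{d+1}b^d/(d+1)!,\ (2d+1)u\big)$.*

*(c) Suppose queue $n$ has weight at least $w$ on scales in $[\sigma,\tau]$, where $\sigma\ge2$. Then, for integers $T\ge0$ and $\ell\ge1$,*
$$\sum_{j=T+1}^{T+\lceil\tau\rceil}G_n(j)\ge\frac w2\,4^{-T/\sigma},\qquad G_n(\ell)\ge\frac w\tau\,4^{-\ell/\sigma}.$$

*Proof:* Parts (a) and (b) are trivial for $d=0$ and follow by induction on $d$.

For (a), Jensen's inequality gives $G_n(d)\ge b^d$. Apply Lemma 1 with $A=D$, $T'=d-1$, and $L=d$.

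For (b), apply Lemma 1 with $A=B\cup D$, $T'=(2d-1)u$, and $L=2du$. Since $G_n$ is nonincreasing, the hypothesis for $d$ implies the one for $d-1$, and each of the $u$ terms in the sum is at least $G_n(2du)$.

For (c), a flow of scale $s\ge2$ has OFF probability $1-1/s\in[4^{-1/s},e^{-1/s}]$. Both bounds now follow from (2). $\blacksquare$

These lemmas lead to our two main bounds.

**Theorem 2.** *There is an absolute constant $c>0$ such that any $N$ queues with $h_n\le1-\epsilon$ for all $n$ satisfy*
$$I\ge(c\epsilon)^{2^N-1}.$$

*Proof:* See Appendix A. $\blacksquare$

**Theorem 3.** *For every $N\ge2$ and $\gamma\in(0,1)$, there is $\epsilon_0>0$ with the following property. If $\epsilon\le\epsilon_0$, then any $N$ queues with $h_n=1-\epsilon$ for all $n$ satisfy*
$$I\ge(1-\gamma)\,\epsilon^{2^N-1}.$$

*Proof:* See Appendix B. $\blacksquare$

Neither $c$ nor $\epsilon_0$ depends on the mixes or on the number of flows.

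### C. Queues with Identical Mixes

**Theorem 4.** *There is $c_N>0$, depending only on $N$, such that $I_N^{\rm id}(\epsilon)\ge c_N\,\epsilon^{N(N+1)/2}$.*

*Proof:* We drop the queue index. If $W(2)\ge a/2$, then $G(1)\ge\epsilon/4$ by (3), and Lemma 2(a) gives the bound.

Otherwise, put $\sigma_0=2$. For $1\le j\le N$, let $\sigma_j$ be the least $\tau$ with $W(\tau)\ge(1+j/N)a/2$. Each interval $[\sigma_{j-1},\sigma_j]$ carries weight at least $a/(2N)$. Let $T_j=\sum_{i=1}^j\lceil\sigma_i\rceil$, so that $T_j\le2N\sigma_j$. By Lemma 2(c),
$$\sum_{\ell=T_{j-1}+1}^{T_j}G(\ell)\ge b:=\frac{4^{-2N}\epsilon}{4N}.$$
By induction on $j$, Lemma 1 with $D=A$ gives any $j$ queues the guarantee $(b^j/(j+1)!,\,T_j)$. Hence $I\ge b^N/(N+1)!$, which suffices because $\epsilon^N\ge\epsilon^{N(N+1)/2}$. $\blacksquare$

## IV. Scheduling

We now turn to achievability. The following rule extends the one in Example 1.

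**Worst Link First (WLF):** Among the queues whose HOL link is ON, serve the one whose HOL link has the smallest ON probability. Break ties in favor of the smallest queue index.

Call a flow *perfect* if its link is always ON, and *lossy* otherwise.

**Theorem 5.** *For all $N$ and $\epsilon$, we have $I_N(\epsilon)\le z_N$. Two flows per queue suffice for WLF to approach this value.*

*Proof:* Give queue $n$ one perfect flow and one lossy flow. The lossy flow has ON probability $\delta_n$ and share $\alpha_n=a\delta_n/(1-\delta_n)$, where $h>\delta_1>\dots>\delta_N>0$. Then $0<\alpha_n<1$ and $h_n=h$. The state in which all HOL packets are lossy is reachable from every state, so the label chain has one closed class.

Fix $\delta_1,\dots,\delta_{n-1}$, and let $y$ be the idle fraction of the first $n-1$ queues on their own. For $n=1$ we have $y=1$. Let $x$ be their vector of HOL labels and $P$ its transition kernel. Let $f(x)$ be the probability that all their HOL links are OFF. Since there is one closed class, the Poisson equation $f+PV-V=y$ has a solution $V$.

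Now add queue $n$, and let $\delta=\delta_n\to0$. Its lossy packets have the highest priority, and its perfect packets have the lowest. Let $Z$ indicate that its HOL packet is lossy. In each slot, $Z$ changes with probability $O(\delta)$, and the transition law of $x$ is within $\delta$ of $P$ in total variation.

In steady state, the mean increments of $ZV(x)$ and $(1-Z)V(x)$ vanish. With $\theta=E[Z]$, this gives
$$E[Zf(x)]=y\theta+O(\delta),\qquad E[(1-Z)f(x)]=y(1-\theta)+O(\delta).$$
The balance equation of $Z$ is
$$\alpha_nE[(1-Z)f(x)]=\delta(1-\alpha_n)\theta .$$
Dividing by $\delta$, we obtain $ay(1-\theta)=\theta+O(\delta)$. The new idle fraction is therefore
$$(1-\delta)E[Zf(x)]=\frac{ay^2}{1+ay}+O(\delta).$$
The map in (1) is continuous. Choosing $\delta_1,\dots,\delta_N$ small enough, in this order, brings the idle fraction arbitrarily close to $z_N$. $\blacksquare$

**Theorem 6.** *With $p=2a/(1+2a)$, we have $I_N^{\rm id}(\epsilon)\le p^{N(N+1)/2}/(1-p)^N$.*

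*Proof:* In every queue, let half of the packets be perfect, and let the other half have OFF probability $p$. Then $h_n=h$.

Under WLF, the number $m$ of lossy HOL packets is a birth–death chain. It decreases with probability $(1-p^m)/2$. For $m<N$, it increases with probability $p^m/2$. Its stationary law satisfies
$$\pi_{m+1}=\pi_m\,\frac{p^m}{1-p^{m+1}}. \tag{5}$$
The idle fraction is $\pi_Np^N$, and the bound follows from $\pi_0\le1$. $\blacksquare$

We can now answer the question of Section I.

**Corollary 1.**

1. *For every $\epsilon$, $\ I_2(\epsilon)=\epsilon^3/(1-\epsilon+\epsilon^2)$.*
2. *For fixed $N$ and $\epsilon\to0$, $\ I_N(\epsilon)=(1+o(1))\,\epsilon^{2^N-1}$.*
3. *For fixed $\epsilon$ and $N\to\infty$, $\ I_N(\epsilon)=\exp(-\Theta(2^N))$.*
4. *For fixed $N$ and $\epsilon\to0$, $\ I_N^{\rm id}(\epsilon)=\Theta(\epsilon^{N(N+1)/2})$.*

*Proof:* We have $I_1(\epsilon)=\epsilon$, and the other lower bounds are Theorems 1–4. Theorem 5 completes part 1, and Theorem 6 completes part 4.

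By (1), $az_n=(az_{n-1})^2/(1+az_{n-1})$. Hence $z_N\le a^{2^N-1}$, which completes part 2 because $a/\epsilon\to1$. The same recursion shows that $az_n$ decreases to $0$. If $az_m\le1/2$, then $az_N\le2^{-2^{N-m}}$ for all $N\ge m$. This completes part 3. $\blacksquare$

## V. Performance Evaluation

The table lists idle fractions for $\epsilon=1/2$. The entries are computed from $\epsilon^N$, (5), and (1), respectively.

| $N$ | 2 | 3 | 4 | 5 |
|---|---|---|---|---|
| Best queue-state policy, any mixes [1] | $1/4$ | $1/8$ | $1/16$ | $1/32$ |
| WLF, identical mixes of Theorem 6 | $0.211$ | $0.0682$ | $0.0155$ | $0.00231$ |
| WLF, limit of the mixes of Theorem 5 | $1/6$ | $1/42$ | $1/1806$ | $1/3263442$ |

For fixed $\epsilon$, queue-state policies need $\Theta(\log(1/\xi))$ queues to bring the idle fraction below a small target $\xi$. By Corollary 1, with the best mixes and policies, $\log_2\log(1/\xi)+O(1)$ queues are necessary and sufficient.

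The last row is an extreme case, and very poor links are unavoidable for it. If every link is ON with probability at least $\delta$, then (3) and Lemma 2(a) give
$$I\ge(\delta\epsilon)^{N(N+1)/2}/(N+1)!.$$
Thus, a fixed lower bound on link quality limits the exponent to $N(N+1)/2$. The mixes of Theorem 6 attain this exponent with links whose ON probabilities tend to $1$.

## VI. Related Work

The closest work is [1], which supplies the model, the single-queue throughput, and the stability region of queue-state policies. A commented-out footnote in its arXiv source suggests policies that also use the HOL packets, and leaves their general analysis open. The study of HOL blocking in switches goes back to [3].

Tassiulas and Ephremides [4] characterized stability for parallel queues with random connectivity. The recent paper [5] gives a detailed description of the stability region for general finite channel states. In both, the channel process does not depend on the scheduler, so the effect studied here cannot arise. Saturated queues were used in [6] to find a stability region in a model with switching delays.

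An outage resembles a think time in a finite-source queue. For exponential versions of that model, priority to the fastest-thinking source was studied in [7], [8], and achievable utilization vectors in [9]. The order in which WLF serves perfect packets in Theorem 5 agrees with that priority rule. Those papers optimize a given system, whereas our bounds hold over all systems with given individual throughputs.

Several of our tools are standard. The proof of Theorem 5 is a separation of time scales, as in [10]. A guarantee is a version in expectation of a rate–latency curve [11]. Appendix A orders the queues by a variant of the moving-knife procedure of Dubins and Spanier [12].

## VII. Conclusion

For $N$ shared FIFO queues of individual throughput $1-\epsilon$, the best exponent of the idle probability as $\epsilon\to0$ is $N$ under queue-state policies. With HOL information, it is $N(N+1)/2$ over identical mixes and $2^N-1$ over arbitrary mixes. The recursion (1) gives the exact infimum for $N\le2$, and it is asymptotically exact for every $N$ as $\epsilon\to0$. We have not determined whether $I_N(\epsilon)=z_N$ for $N\ge3$ and fixed $\epsilon$. Schedulers that see labels behind the HOL position are also outside our bounds.

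## Appendix A: Proof of Theorem 2

We prove a stronger statement, which is also needed in Appendix B. The constant is not optimized.

**Proposition 1.** *Let $0<b\le1$ and $L\ge1$. If $N\ge1$ queues satisfy $W_n(L)\ge b$ for all $n$, then they have the guarantee $\big((cb)^{2^N-1},\,6NL\big)$, where $c=2^{-416}$.*

If $h_n\le1-\epsilon$, then queue $n$ has total weight at least $\epsilon$. Theorem 2 follows by taking $b=\epsilon$ and letting $L$ be the largest scale.

*Ordering the queues.* Put $\tau_0=1$. For $j=1,\dots,N$, let $\tau_j$ be the least $\tau$ at which some queue that is not yet numbered has $W_n(\tau)\ge(1-2^{-j})b$. Give one such queue the number $j$. Then $\tau_0\le\tau_1\le\dots\le\tau_N\le L$.

Queue $j$ has weight at most $(1-2^{-(j-1)})b$ on scales below $\tau_{j-1}$. It therefore has weight at least $2v_j$ on $[\tau_{j-1},\tau_j]$, where $v_j=2^{-j-1}b$.

Call queue $j$ *slow for $T$* if it has weight at least $v_j$ on scales in $[T+2,\tau_j]$. If it is not slow for $T$, then it has weight at least $v_j$ on scales in $[\tau_{j-1},T+2)$.

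We build guarantees for the sets $[m]=\{1,\dots,m\}$ in three kinds of steps.

*Initial step.* Let $d\ge0$ be the least integer such that $d=N$ or queue $d+1$ is slow for $d$. Each queue $j\le d$ is not slow for $j-1$, so (3) gives $G_j(1)\ge v_d/(d+1)$. By Lemma 2(a), $[d]$ has a guarantee with latency $d$ and rate
$$\frac1{(d+1)!}\Big(\frac{v_d}{d+1}\Big)^{d(d+1)/2}. \tag{6}$$

*Single step.* Suppose that $[j-1]$ has the guarantee $(y,T)$, with $T$ an integer, and that queue $j$ is slow for $T$. Lemma 2(c) with $\sigma=T+2$ gives
$$\sum_{\ell=T+1}^{T+\lceil\tau_j\rceil}G_j(\ell)\ge v_j/8 .$$
By Lemma 1 with $D=\{j\}$, the set $[j]$ has a guarantee with rate
$$y^2v_j/16 \tag{7}$$
and latency $2T+\lceil\tau_j\rceil$. Since $T+2\le\tau_j$, we may raise this latency to $u=\lfloor3\tau_j\rfloor$.

*Block step.* This step follows each single step. Let $(y,u)$ now denote the guarantee of $[j]$. Let $d\ge0$ be the least integer such that $j+d=N$ or queue $j+d+1$ is slow for $(2d+1)u$. If $d=0$, nothing is done.

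Otherwise, for $1\le i\le d$, queue $j+i$ is not slow for $(2i-1)u$. It therefore has weight at least $v_{j+d}$ on scales in $[\tau_j,2du]$. Since $\tau_j\ge2$ and $u\le3\tau_j$, Lemma 2(c) gives
$$uG_{j+i}(2du)\ge\frac{v_{j+d}\,4^{-6d}}{2d}.$$
By Lemma 2(b), $[j+d]$ has a guarantee with latency $(2d+1)u$ and rate
$$\frac{y^{d+1}}{(d+1)!}\Big(\frac{v_{j+d}\,4^{-6d}}{2d}\Big)^d. \tag{8}$$

After the initial step and after each block step, the next queue, if any, is slow for the current latency. We can thus alternate single and block steps until all queues are included. The final latency is at most $6NL$.

*Bounding the rate.* Consider a step that passes from $m$ queues with rate $y$ to $m'=m+d>m$ queues with rate $\hat y$. We use $d+1\le2^d$, $2d\le2^d$, and $(d+1)!\le2^{d^2}$. Apart from the powers of $y$ and $b$, the expressions (6), (7), and (8) are at least
$$2^{-4d^3},\qquad 2^{-m'-5},\qquad 2^{-d(m'+1+14d)},$$
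respectively. Each of these is at least $2^{-8(m')^3}$, where the last case uses $d\le m'-1$.

In every step, the exponent of $y$ is at most $2^d$ and the exponent of $b$ is at most $2^d-1$. Hence $b\hat y\ge(by)^{2^d}2^{-8(m')^3}$, or equivalently
$$2^{-m'}\log_2(b\hat y)\ \ge\ 2^{-m}\log_2(by)-8(m')^3\,2^{-m'}.$$
We start from $m=0$ and $y=1$. Since $\sum_{m\ge1}m^32^{-m}=26$, the final rate satisfies $by\ge(2^{-208}b)^{2^N}$. As $2^N\le2(2^N-1)$, this gives $y\ge(cb)^{2^N-1}$. $\blacksquare$

## Appendix B: Proof of Theorem 3

We prove the following statement by induction on $m$. Theorem 3 is the case $m=N$, with $L$ equal to the largest scale.

**Proposition 2.** *For $m\ge2$ and $\gamma\in(0,1)$, there are $\eta\in(0,1)$, $C\ge1$, and $\epsilon_0>0$ with the following property. Let $\epsilon\le\epsilon_0$ and $L\ge1$. If $m$ queues satisfy $h_n=1-\epsilon$ and $W_n(L)\ge(1-\eta)a$ for all $n$, then they have the guarantee $\big((1-\gamma)\epsilon^{2^m-1},\,CL\big)$.*

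### The base case $m=2$

Let $M=\lceil L\ln(1/\eta)\rceil$, with $\eta$ to be chosen at the end. Every flow of scale at most $L$ has $p_{n,k}^M\le\eta$.

Call a service *primary* if the other queue is up in that slot. Call it *secondary* if the other queue is in the outage of a primary service. If two outages overlap, then the later service took place during the outage of the earlier one. It follows that the outages of primary services are pairwise disjoint, and so are the outages of secondary services.

*A bound for one queue.* Let queue 1 start with a HOL packet of OFF probability $p$. Under any policy, let $r_j$ be the probability that it is not served in slot $j$. It is not served if the initial link is OFF in slots $1,\dots,j$. Nor is it served if, for some $1\le\ell<j$, a service in slot $j-\ell$ starts an outage of length at least $\ell$. These events are disjoint, so
$$r_j\ge p^j+\sum_{\ell=1}^{j-1}(1-r_{j-\ell})G_1(\ell).$$
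Put $\phi_j(p)=p^j+\sum_{\ell=1}^{j-1}G_1(\ell)$. Summing over $j$ gives, for every $i$,
$$(1+a)\sum_{j=1}^i r_j\ge\sum_{j=1}^i\phi_j(p). \tag{9}$$

Now consider a secondary service of queue 2, at which the HOL packet of queue 1 has OFF probability $p$. Condition on its outage length $\Theta$ and use (9) with $i=\min(\Theta,M)$. In expectation, the first $\min(\Theta,M)$ slots of this outage contain at least
$$\kappa(p):=\frac1{1+a}\sum_{j=1}^MG_2(j)\,\phi_j(p)$$
idle slots. Since $\phi_j\le1+a$, we have $\kappa(p)\le a$.

*Averaging over labels.* Let $\mathcal F$ be the set of flows of queue 1 with positive weight and scale at most $L$. For $j\ge-1$, put $\mu_j=\sum_{k\in\mathcal F}w_{1,k}p_{1,k}^j$. Then $\mu_0\ge(1-\eta)a$ and $\mu_{-1}\le1/h=1+a$.

By the Cauchy–Schwarz inequality, $\mu_j/\mu_{j-1}$ is nondecreasing, so $\mu_j\ge\mu_{j-1}\mu_0/(1+a)$ for $j\ge0$. By (2), $\sum_{\ell=1}^{j-1}G_1(\ell)\ge\mu_0-\mu_{j-1}\ge0$ for $j\ge1$. Therefore, for $j\ge1$,
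$$\sum_{k\in\mathcal F}w_{1,k}\phi_j(p_{1,k})\ \ge\ \mu_j+\mu_0(\mu_0-\mu_{j-1})\ \ge\ \frac{\mu_0^2}{1+a}.$$
Also, $\sum_{j=1}^MG_2(j)\ge(1-\eta)^2a$ by (2). Together these give
$$\sum_kw_{1,k}(1-p_{1,k}^M)\,\kappa(p_{1,k})\ \ge\ \frac{(1-\eta)^5a^3}{(1+a)^2}\ \ge\ (1-\eta)^5\epsilon^3. \tag{10}$$
The same statements hold with the two queues exchanged.

*Counting idle slots.* Fix $t>2M$, and let $J$ be the expected number of idle slots among the first $t$. Let $U$ be the expected number of primary services in the first $t-2M$ slots. Each of these slots is idle, holds a primary service, or has a queue that is down. Each slot starts at most one outage, of mean length $a$. Hence
$$U\ge(1-a)(t-2M)-J.$$

For each such primary service, place a charge $\kappa(p)$ on each of the first $\min(\Theta,M)$ slots of its outage. Here $p$ is the OFF probability of the blocked packet, and the queues are exchanged in the definition of $\kappa$ when that packet is in queue 2. By (2) and (10), the expected total charge is at least $(1-\eta)^5\epsilon^3U$.

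No slot is charged twice, and a charged slot is either idle or holds a secondary service. The expected charge on idle slots is at most $aJ$. The expected charge on secondary services is at most $J$, because they occur by slot $t-M$, their outages are disjoint, and each produces at least its charge in expected idle slots. Thus $(1+a)J\ge(1-\eta)^5\epsilon^3U$, and so
$$J\ge\frac{(1-\eta)^5(1-a)}{1+a+\epsilon^3}\,\epsilon^3\,(t-2M).$$
For small enough $\eta$ and $\epsilon_0$, the fraction is at least $1-\gamma$. Since $2M\le2(1+\ln(1/\eta))L$, the base case follows.

### The induction step

Let $m\ge3$ and $g=\gamma/8$. Let $\eta'$ and $C'$ be the constants for $m-1$ and $g$, and take $\epsilon$ below the corresponding threshold. We may decrease $\eta'$ so that $\eta'\le g$. Put $\eta=\eta'/2$. The constants implied by $O(\cdot)$ and $\Omega(\cdot)$ below depend only on $m$ and $\gamma$.

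Let $\tau_n$ be the least $\tau$ with $W_n(\tau)\ge(1-2\eta)a$. Then $\tau_n\le L$, and queue $n$ has weight at least $\eta a$ on $[\tau_n,L]$. Number the queues so that $\tau_1\le\dots\le\tau_m$, and put $\tau=\tau_{m-1}$.

By induction, the first $m-1$ queues have the guarantee $(y,T)$, where
$$y=(1-g)\epsilon^{2^{m-1}-1},\qquad T=\lceil C'\tau\rceil.$$
Put $R=T/g$, so that $\tau\le R=O(\tau)$. There are three cases.

*Case 1: $W_m(R)\le\eta a$.* Queue $m$ has weight at least $(1-g)a$ on scales in $(R,L]$. Let $M=\lceil L\ln(1/g)\rceil$. The OFF probability $p$ of each of these flows satisfies $p^T\ge1-T/R=1-g$ and $p^M\le g$. By (2),
$$\sum_{\ell=T+1}^{T+M}G_m(\ell)\ge(1-g)^3\epsilon .$$
Lemma 1 with $D=\{m\}$ gives latency $2T+M=O(L)$ and rate at least
$$\frac{(1-g)^5}{1+\epsilon}\,\epsilon^{2^m-1}.$$
For $\epsilon\le g$, this is at least $(1-\gamma)\epsilon^{2^m-1}$.

*Case 2: $W_m(R)>\eta a$ and $\tau<2$.* Now $W_n(R)\ge\eta\epsilon$ for every $n$, and $R=O(1)$. By (3), $G_n(1)=\Omega(\epsilon)$ for every $n$. Lemma 2(a) gives latency $m$ and rate $\Omega(\epsilon^{m(m+1)/2})$.

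*Case 3: $W_m(R)>\eta a$ and $\tau\ge2$.* Again $W_n(R)\ge\eta\epsilon$ for every $n$. By Proposition 1, any $j$ of the queues have a guarantee with rate $\Omega(\epsilon^{2^j-1})$ and latency $T'=\lceil6mR\rceil=O(\tau)$.

Queues $m-1$ and $m$ both have weight at least $\eta a$ on $[\tau,L]$. For each of them, Lemma 2(c) gives
$$\sum_{\ell=T'+1}^{T'+\lceil L\rceil}G_n(\ell)\ge\frac{\eta\epsilon}2\,4^{-T'/\tau}=\Omega(\epsilon).$$
Lemma 1 with $D=\{m-1,m\}$ gives latency $O(L)$ and rate
$$\Omega\big(\epsilon^{1+(2^{m-2}-1)+(2^{m-1}-1)}\big)=\Omega\big(\epsilon^{3\cdot2^{m-2}-1}\big).$$

Since $m\ge3$, the exponents in Cases 2 and 3 are strictly less than $2^m-1$. These rates therefore exceed $\epsilon^{2^m-1}$ once $\epsilon$ is below a threshold that depends only on $m$ and $\gamma$. This completes the induction. $\blacksquare$
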